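# NO-GAP SECOND ORDER CONDITIONS FOR BILINEAR ELLIPTIC CONTROL PROBLEMS WITHOUT TIKHONOV TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for a semilinear elliptic equation in dimension two or three. The control is a box-constrained Robin coefficient and carries no cost. At a stationary control, the cost functional grows at least like its first variation plus the squared $L^2$-distance of the states if and only if its second-order Taylor polynomial has the corresponding growth. This is proved when state and adjoint state have no common boundary zero, or when the boundary zeros of the state are nondegenerate. Singular arcs are allowed. With one more term in the growth, supported near the common zeros, the equivalence holds at every stationary control. A planar example with smooth data shows that this term cannot be omitted in general. The result contains the sufficient condition of Casas and Wachsmuth, which is shown to fail whenever the lower bound is strongly active somewhere. For regular, disjoint zero sets our condition reduces to the positivity of an explicit quadratic form. Together with a measure condition on the switching function, it gives rates for the Tikhonov regularization.

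**AMS subject classifications.** 49K20, 49K30, 35J61

**Key words.** bilinear control, bang-bang control, singular arc, no-gap condition, Tikhonov regularization

## 1. Introduction

The subject of this paper is the problem

$$(\mathrm P_\gamma)\qquad \min_{u\in\mathbb K}\ J_\gamma(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2. \tag{1.1}$$

Here $\mathbb K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$ with $0<\alpha<\beta<\infty$, $\gamma\ge0$, $y_d\in L^2(\Omega)$, and $y_u$ solves

$$Ay+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_{\nu_A}y+uy=g\ \text{ on }\Gamma, \tag{1.2}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. Our main concern is $\gamma=0$, and we write $J=J_0$.

Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar\varphi$, and let $z_v$ be the linearized state in the direction $v$. If $\bar y\bar\varphi\ne0$ a.e. on $\Gamma$, then $\bar u$ is bang-bang. Otherwise it may have singular arcs. Casas and Wachsmuth [5, Theorem 5.1 and Corollary 5.4] considered the condition

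$$J''(\bar u)v^2\ge\delta\big(\|z_v\|_{L^2(\Omega)}^2+\|vz_v\|_{L^1(\Gamma)}\big)\qquad\forall v\in C^\vartheta \tag{1.3}$$

on an extended critical cone $C^\vartheta$. They showed that it implies

$$J(u)\ge J(\bar u)+\kappa\|y_u-\bar y\|_{L^2(\Omega)}^2\qquad\text{for all }u\in\mathbb K\text{ near }\bar u\text{ in }L^2(\Gamma). \tag{1.4}$$

We will see that (1.3) fails as soon as $\bar y\bar\varphi$ is negative at one point of $\Gamma$. Thus, if $\bar y\bar\varphi\neq0$ a.e., it can hold only for $\bar u\equiv\beta$.

We replace (1.3) by a condition that is necessary as well as sufficient. Consider the inequalities

$$J(\bar u+v)-J(\bar u)\ge\kappa\big(J'(\bar u)v+\|y_{\bar u+v}-\bar y\|_{L^2(\Omega)}^2\big), \tag{1.5}$$

$$J'(\bar u)v+\tfrac12J''(\bar u)v^2\ge\delta\big(J'(\bar u)v+\|z_v\|_{L^2(\Omega)}^2\big), \tag{1.6}$$

each required with some positive constant for all small $v\in\mathbb K-\bar u$. Theorem 4.1 states that they are equivalent if $\bar y$ and $\bar\varphi$ have no common zero on $\Gamma$, and also if the zeros of $\bar y$ on $\Gamma$ are nondegenerate. At an arbitrary stationary control they become equivalent once the $L^1$-term of (1.3) is added on an arbitrarily small neighborhood of the common zeros. Some restriction is unavoidable: in Theorem 4.6, (1.6) holds at a control that is not locally optimal.

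Most earlier work concerns controls that enter the equation additively. For these, growth in the state was obtained in [3], conditions combining first and second derivatives appear in [4], and quantitative criteria are given in [9]. For bilinear equations, the closest result after [5] is due to Casas, D. Wachsmuth and G. Wachsmuth [6]. It is a sufficient condition for quadratic growth in $L^1$. It requires the structural assumption $|\{|\bar y\bar\varphi|\le s\}|\le Ks$, which excludes singular arcs, and a Taylor remainder of order $o(\|v\|_{L^1}^2)$. The no-gap conditions of [8, 15] are posed in the space of measures and need a second derivative that is bounded there. The proof of Theorem 3.1 shows that this boundedness fails in general for (1.2).

In the presence of singular arcs the Taylor remainder is not negligible (Example 4.5). We therefore compare $J$ and its Taylor polynomial at two different controls, related by a state-dependent multiplier. This plays a role similar to that of the Goh transform for evolution equations [2]; the question of an elliptic analogue was raised in [6]. Two ingredients are known from other settings. The product of control and state serves as a new unknown in design problems where the sign of the state is prescribed [1]. Growth conditions that contain the first-order term are classical for ordinary differential equations [12].

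Section 2 collects the hypotheses and linear estimates, and section 3 examines (1.3). The main theorem and the counterexample are in section 4. Section 5 treats growth in $L^1$ and the explicit form of the condition. Section 6 derives the rates asked for in [5, Remark 6.4], and section 7 deals with distributed controls.

## 2. Assumptions and preliminary results

We work under the hypotheses of [5], with $n\in\{2,3\}$. The domain $\Omega\subset\mathbb R^n$ is bounded and has a Lipschitz boundary $\Gamma$. The coefficients $a_{ij}\in L^\infty(\Omega)$ are uniformly elliptic, and $g\in L^{\bar q}(\Gamma)$ with $\bar q>n-1$. The function $a$ is measurable in $x$ and $C^2$ in $y$, with $a_y\ge0$ and $a(\cdot,0)\in L^{\bar p}(\Omega)$, $\bar p>n/2$. On each set $\Omega\times[-M,M]$, the derivatives $a_y$ and $a_{yy}$ are bounded, and $a_{yy}$ is uniformly continuous in $y$, uniformly in $x$. Then the states $y_u$, $u\in\mathbb K$, are unique and bounded in $H^1(\Omega)\cap C^{0,\mu}(\bar\Omega)$ for some $\mu\in(0,1)$; see [5, section 2].

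We write $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$, $L^p(\Gamma)$ and $C(\bar\Omega)$. Sets such as $\{|\bar y|\le s\}$ are subsets of $\Gamma$, and $|E|$ is the surface measure of $E$. We fix $q=4/3$ if $n=2$ and $q=3$ if $n=3$, with conjugate exponent $q'$.

All linear problems below have the form

$$Az+cz=f\ \text{ in }\Omega,\qquad\partial_{\nu_A}z+uz=h\ \text{ on }\Gamma, \tag{2.1}$$

with $u\in\mathbb K$ and $0\le c\le c_0$ for a fixed $c_0$.

**LEMMA 2.1.** *Let $z$ solve (2.1), or the same problem for $A^*$. If $f,h\ge0$, then $z\ge0$. After decreasing $\mu$ if necessary, we have, with $C$ independent of $c$ and $u$,*

$$\|z\|_{C^{0,\mu}(\bar\Omega)}\le C(\|f\|+\|h\|_q), \tag{2.2}$$

$$\|z\|+\|z\|_{q'}\le C(\|f\|_{L^1(\Omega)}+\|h\|_1). \tag{2.3}$$

*If $f=0$ and $h$ is bounded, then for $x\in\Gamma$ and small $R>0$,*

$$\sup_{\Gamma\cap B_R(x)}|z|\le C\big(R^{-n/2}\|z\|_{L^2(\Omega\cap B_{2R}(x))}+R\|h\|_{L^\infty(\Gamma\cap B_{2R}(x))}\big), \tag{2.4}$$

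$$|z(x)|\le C\int_\Gamma\frac{|h(s)|}{|x-s|}\,ds\qquad\text{if }n=3. \tag{2.5}$$

These facts are standard. Estimate (2.2) is in [13, Theorem 3.14], and (2.3) follows from it by transposition. Estimate (2.4) is the De Giorgi–Moser bound for the subsolution $|z|$; see [10, Chapter 5]. Estimate (2.5) is the bound for the Green function; see [7]. Uniformity in $c$ and $u$ follows by comparison with $c=0$, $u=\alpha$.

Fix $\bar u\in\mathbb K$, and put $\bar y=y_{\bar u}$ and $V=\mathbb K-\bar u$. The adjoint state solves

$$A^*\bar\varphi+a_y(x,\bar y)\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad\partial_{\nu_{A^*}}\bar\varphi+\bar u\bar\varphi=0\ \text{ on }\Gamma. \tag{2.6}$$

The linearized state $z_v$ solves (2.1) with $c=a_y(\cdot,\bar y)$, $u=\bar u$, $f=0$ and $h=-v\bar y$. By [5, Corollary 2.3],

$$J'(\bar u)v=-\int_\Gamma\bar y\bar\varphi v,\qquad J''(\bar u)v^2=Q(z_v)-2\int_\Gamma\bar\varphi vz_v,\qquad Q(z):=\int_\Omega\big(1-\bar\varphi\,a_{yy}(x,\bar y)\big)z^2 .$$

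From now on $\bar u$ is *stationary*, that is, $J'(\bar u)v\ge0$ on $V$. Equivalently, $\bar u=\alpha$ where $\bar y\bar\varphi<0$ and $\bar u=\beta$ where $\bar y\bar\varphi>0$. For $v\in V$ we set

$$\ell(v)=J'(\bar u)v=\int_\Gamma|\bar y\bar\varphi v|,\qquad L(v,z)=\ell(v)-\int_\Gamma\bar\varphi vz+\frac12Q(z),$$

$$T(v)=J'(\bar u)v+\tfrac12J''(\bar u)v^2=L(v,z_v),\qquad \eta_v=y_{\bar u+v}-\bar y .$$

Note that $\lambda v\in V$ whenever $v\in V$ and $\lambda:\Gamma\to[0,1]$ is measurable.

"For small $v$" means for all $v\in V$ with $\|v\|_2<\rho$, for some $\rho>0$. The symbol $o(\cdot)$ refers to $\|v\|_2\to0$ in $V$. Since $V$ is bounded in $L^\infty(\Gamma)$, any other finite exponent gives the same notions.

By the mean value theorem, $\eta_v$ solves (2.1) with $u=\bar u+v$, $f=0$, $h=-v\bar y$ and a suitable $c$. Hence

$$\|z\|_\infty\le C\|v\|_q,\qquad\|z\|\le C\|v\|_1\qquad\text{for }z\in\{z_v,\eta_v\}. \tag{2.7}$$

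**LEMMA 2.2.** *We have $J(\bar u+v)-J(\bar u)=L(v,\eta_v)+o(\|\eta_v\|^2)$. The remainder vanishes if $a=0$.*

*Proof.* The function $\eta=\eta_v$ satisfies

$$A\eta+a_y(x,\bar y)\eta=-r,\qquad\partial_{\nu_A}\eta+\bar u\eta=-v(\bar y+\eta), \tag{2.8}$$

where $r=(\frac12a_{yy}(\cdot,\bar y)+o(1))\eta^2$ uniformly in $\Omega$, by (2.7). Testing with $\bar\varphi$ gives $\int_\Omega(\bar y-y_d)\eta=-\int_\Gamma\bar\varphi v(\bar y+\eta)-\int_\Omega\bar\varphi r$. Now add $\frac12\|\eta\|^2$. □

Let $\zeta_v\ge0$ solve $A^*\zeta_v=0$, $\partial_{\nu_{A^*}}\zeta_v+\alpha\zeta_v=|v\bar\varphi|$. By (2.2), $\|\zeta_v\|_\infty\le C\|v\bar\varphi\|_q=o(1)$.

**LEMMA 2.3.** *Every solution $e$ of (2.1) satisfies*

$$\int_\Gamma|\bar\varphi ve|\le\|\zeta_v\|_\infty\|f\|_{L^1(\Omega)}+\int_\Gamma|h|\zeta_v .$$

*Proof.* Let $p$ solve the problem adjoint to (2.1) with data $0$ in $\Omega$ and $|v\bar\varphi|\operatorname{sign}e$ on $\Gamma$. The left-hand side equals $\int_\Omega fp+\int_\Gamma hp$. The functions $\zeta_v\pm p$ solve the same adjoint problem with nonnegative data, so $|p|\le\zeta_v$. □

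## 3. Conditions on extended critical cones

For $\vartheta>0$, the cone $C^\vartheta$ in (1.3) consists of all $v\in L^2(\Gamma)$ such that $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $J'(\bar u)v\le\vartheta\|v\|_2$. It contains concentrated directions, on which the bilinear term dominates $J''(\bar u)$. A related effect for oscillating directions is used by Mazari and Privat [11].

**THEOREM 3.1.** *Suppose that $\bar y(x_0)\bar\varphi(x_0)<0$ for some $x_0\in\Gamma$. Then for every $\vartheta>0$ there is $v\in C^\vartheta$ with $J''(\bar u)v^2<0$.*

*Proof.* Let $v$ be the characteristic function of $\Gamma\cap B_R(x_0)$ and $z=z_v$. For small $R$ we have $v\in C^\vartheta$, because $\bar u=\alpha$ near $x_0$ and $J'(\bar u)v\le C\|v\|_2^2$.

By Lemma 2.1, $z$ has the sign of $-\bar y(x_0)$, which is the sign of $\bar\varphi(x_0)$. Testing the equation for $z$ with $z$, we find $c_1,c_2>0$ with

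$$\int_\Gamma\bar\varphi vz\ge c_1\int_\Gamma|\bar yvz|\ge c_2\|z\|_{H^1(\Omega)}^2 .$$

By (2.7), $J''(\bar u)v^2\le C\|v\|_1^2-2c_2\|z\|_{H^1(\Omega)}^2$.

Finally, $\|z\|_{H^1(\Omega)}/\|v\|_1\to\infty$ as $R\to0$. Otherwise the weak formulation would give $|\bar y(x_0)\phi(x_0)|\le C\|\phi\|_{H^1(\Omega)}$ for all $\phi\in C^1(\bar\Omega)$, which is false for $n\ge2$. □

## 4. Necessary and sufficient conditions in the case $\gamma=0$

Let $\Sigma_y$ and $\Sigma_\varphi$ be the zero sets of $\bar y$ and $\bar\varphi$ in $\Gamma$. For $\tau\ge0$ define

$$\Gamma_\tau=\{|\bar y|+|\bar\varphi|<\tau\},\qquad\Theta_\tau(v,z)=\ell(v)+\|z\|^2+\|vz\|_{L^1(\Gamma_\tau)} .$$

The last term is absent for $\tau=0$. In that case we need one of the following hypotheses.

**(N1)** $\Sigma_y\cap\Sigma_\varphi=\emptyset$.

**(N2)** $\Sigma_y\ne\emptyset$, and there is $K>0$ such that for all $x\in\Gamma$ and $s,R>0$,

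$$K^{-1}\operatorname{dist}(x,\Sigma_y)\le|\bar y(x)|\le K\operatorname{dist}(x,\Sigma_y),\qquad|\{|\bar y|\le s\}\cap B_R(x)|\le KsR^{n-2}.$$

Hypothesis (N2) holds if $\Gamma$ and $\bar y|_\Gamma$ are $C^1$ near $\Sigma_y\neq\emptyset$ and the tangential gradient of $\bar y$ does not vanish on $\Sigma_y$. It places no restriction on $\bar\varphi$. Both hypotheses allow $|\Sigma_\varphi|>0$.

**THEOREM 4.1.** *Let $\bar u$ be stationary. Suppose that $\tau>0$, or that $\tau=0$ and one of (N1), (N2) holds. Then the following statements are equivalent.*

*(a) There is $\kappa>0$ such that $J(\bar u+v)\ge J(\bar u)+\kappa\,\Theta_\tau(v,y_{\bar u+v}-\bar y)$ for small $v$.*

*(b) There is $\delta>0$ such that $J'(\bar u)v+\frac12J''(\bar u)v^2\ge\delta\,\Theta_\tau(v,z_v)$ for small $v$.*

*Proof.* Under (N1), $\Gamma_\tau=\emptyset$ for small $\tau>0$. So we may assume that $\tau>0$, or that $\tau=0$ and (N2) holds.

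Let $Z$ be one of the maps $v\mapsto z_v$, $v\mapsto\eta_v$, and let $\tilde Z$ be the other. By Lemma 2.2, it suffices to show that the property

$$\exists\,\delta>0:\qquad L(v,Z(v))\ge\delta\,\Theta_\tau(v,Z(v))\quad\text{for small }v \tag{4.1}$$

passes from one map to the other. Put

$$W(v,z)=\int_\Gamma|\bar\varphi vz|,\qquad\Theta^*=\Theta_\tau+W .$$

For $z=Z(v)$ and fixed $\varepsilon\in(0,1]$, let $D_\varepsilon=\{|z|\ge\varepsilon|\bar y|\}$. Lemma 4.2 below shows that every solution $e$ of (2.1) with

$$|f|\le Cz^2,\qquad|h|\le2\chi_{D_\varepsilon}|vz| \tag{4.2}$$

satisfies

$$\|e\|^2+\int_\Gamma|\bar\varphi ve|+\|ve\|_{L^1(\Gamma_\tau)}=o(\Theta^*(v,z)). \tag{4.3}$$

Omitted arguments are always $(v,z)$.

*Step 1. Property (4.1) implies the same property with $\Theta^*$ in place of $\Theta_\tau$.*

Let $P=\{x\in D_1:\bar\varphi vz<0\}$, $v'=(1-\chi_P)v\in V$ and $e=Z(v')-z$. Then $e$ solves (2.1) with $f=0$. Its boundary datum is $\chi_Pv\bar y$ if $z=z_v$, and $\chi_Pv(\bar y+z)$ if $z=\eta_v$. Thus (4.2) holds with $\varepsilon=1$.

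Set $Y=\int_{D_1}(\bar\varphi vz)^+$. Since $\int_{\Gamma\setminus D_1}|\bar\varphi vz|\le\ell(v)$ and $\ell(v')\le\ell(v)$, we obtain from (4.1) and (4.3)

$$0\le L(v',z+e)\le2\ell(v)-Y+C\|z\|^2+o(\Theta^*).$$

Hence $Y\le C\Theta_\tau+o(\Theta^*)$, and

$$W=-\int_\Gamma\bar\varphi vz+2\int_\Gamma(\bar\varphi vz)^+\le L+C\|z\|^2+2Y+2\ell(v)\le L+C\Theta_\tau+o(\Theta^*).$$

Using (4.1) once more, we get $\Theta^*\le CL$ for small $v$.

*Step 2. Change of the control.*

Fix $\varepsilon\in(0,\frac14]$ and put $s=1-\varepsilon$. Define $\lambda=s$ on $D_\varepsilon$. On $\Gamma\setminus D_\varepsilon$, where $|z|<\varepsilon|\bar y|$, define

$$\lambda=s\,\frac{\bar y+z}{\bar y}\quad\text{if }Z(v)=\eta_v,\qquad\qquad\lambda=s\,\frac{\bar y}{\bar y+sz}\quad\text{if }Z(v)=z_v .$$

In both cases $1-2\varepsilon\le\lambda\le1$. So $\tilde v=\lambda v$ belongs to $V$ and is small together with $v$. Let $\tilde z=\tilde Z(\tilde v)$ and $e=\tilde z-sz$. We claim that $e$ solves a problem (2.1) with data satisfying (4.2).

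In the first case, $\tilde v\bar y=sv(\bar y+z)-s\chi_{D_\varepsilon}vz$. By (2.8), $e$ has the data $f=sr$ and $h=s\chi_{D_\varepsilon}vz$.

In the second case, the function $\hat y=\bar y+sz$ satisfies

$$|A\hat y+a(x,\hat y)|\le Cz^2,\qquad\partial_{\nu_A}\hat y+(\bar u+\tilde v)\hat y-g=-sv\bar y+\tilde v(\bar y+sz)=s^2\chi_{D_\varepsilon}vz .$$

Since $e=y_{\bar u+\tilde v}-\hat y$, the claim follows from the mean value theorem and $a_y\ge0$.

Now observe that

$$|\ell(\tilde v)-\ell(v)|\le2\varepsilon\ell(v),\qquad|\tilde v\tilde z-vz|\le3\varepsilon|vz|+|ve|,$$

$$\|\tilde z^2-z^2\|_{L^1(\Omega)}\le2\varepsilon\|z\|^2+2\|z\|\|e\|+\|e\|^2 .$$

With (4.3), these inequalities give

$$|L(\tilde v,\tilde z)-L(v,z)|+|\Theta^*(\tilde v,\tilde z)-\Theta^*(v,z)|\le(C_1\varepsilon+o(1))\,\Theta^*(v,z), \tag{4.4}$$

where $C_1$ does not depend on $\varepsilon$.

*Step 3. Conclusion.*

Assume (4.1) for $\tilde Z$. By Step 1, $L(\tilde v,\tilde z)\ge\delta'\Theta^*(\tilde v,\tilde z)$, with $\delta'>0$ independent of $\varepsilon$. Then (4.4) yields

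$$L(v,z)\ge\big(\delta'-(1+\delta')C_1\varepsilon-o(1)\big)\Theta^*(v,z).$$

Choosing first $\varepsilon$ and then $v$ small, we obtain (4.1) for $Z$. □

It remains to justify (4.3).

**LEMMA 4.2.** *Let $\tau>0$, or let $\tau=0$ and assume (N2). Fix $\varepsilon\in(0,1]$ and let $z\in\{z_v,\eta_v\}$. Then (4.2) implies (4.3).*

*Proof.* Constants may now depend on $\varepsilon$. Write $D=D_\varepsilon$ and $I=\int_D|vz|$, and note that $I=o(1)$. By (2.3) and Lemma 2.3,

$$\|e\|+\|e\|_{q'}\le C(I+\|z\|^2),\qquad\int_\Gamma|\bar\varphi ve|\le2\int_D|vz|\zeta_v+o(\|z\|^2). \tag{4.5}$$

*Case I: $\tau>0$.* For small $v$ we have $|\bar y|\le\|z\|_\infty/\varepsilon\le\tau/2$ on $D$. Hence $|\bar\varphi|\ge\tau/2$ on $D\setminus\Gamma_\tau$, and

$$I\le\|vz\|_{L^1(\Gamma_\tau)}+2W/\tau\le C\Theta^*.$$

Now (4.3) follows from (4.5), because $\|\zeta_v\|_\infty=o(1)$ and $\|ve\|_1\le\|v\|_q\|e\|_{q'}$.

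*Case II: $\tau=0$ and (N2).* Put $t=\Theta_0^{1/2}=o(1)$ and $R=t^{1/3}$. We may assume $t>0$, since otherwise $z=e=0$. We first show that

$$I\le Ct^{4/3}. \tag{4.6}$$

For $x\in D$, (2.4) and (N2) give

$$\varepsilon|\bar y(x)|\le|z(x)|\le C\big(t^{1/2}+R|\bar y(x)|+R^2\big).$$

So $\operatorname{dist}(x,\Sigma_y)\le Ct^{1/2}\le R$ for small $v$.

Let $x_1,\dots,x_k$ be a maximal $R$-separated subset of $\Sigma_y$. The balls $B_{2R}(x_j)$ cover $D$, and the balls $B_{4R}(x_j)$ have bounded overlap. The sets $\Gamma\cap B_{R/2}(x_j)$ are disjoint and lie in $\{|\bar y|\le KR\}$, whence $k\le CR^{2-n}$.

Let $s_j=\sup_{\Gamma\cap B_{2R}(x_j)}|z|$. By (N2), $|D\cap B_{2R}(x_j)|\le Cs_jR^{n-2}$. Applying (2.4) at the points $x_j$, we get

$$I\le CR^{n-2}\sum_js_j^2\le CR^{n-2}\big(R^{-n}t^2+kR^4\big)\le C\big(R^{-2}t^2+R^4\big).$$

This is (4.6). In particular $\|e\|^2=o(t^2)$, and it remains to prove

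$$\int_D|vz|\zeta_v=o(\Theta^*). \tag{4.7}$$

By (N2), $\|v\bar\varphi\|_1\le C|\{|\bar y|\le t\}|+\ell(v)/t\le Ct$. If $n=2$, then $\|\zeta_v\|_\infty\le Ct^{3/4}$, and (4.7) follows from (4.6).

Let $n=3$ and fix $\theta\in(0,1)$. The set $\{|\bar\varphi|>\theta\}$ contributes at most $\theta^{-1}\|\zeta_v\|_\infty W=o(\Theta^*)$ to (4.7). At a point $x\in\Gamma$ with $|\bar\varphi(x)|\le\theta$ we estimate $\zeta_v(x)$ by (2.5). The set $\{|\bar\varphi|>2\theta\}$ has a distance from $x$ that is bounded below in terms of $\theta$. It therefore contributes at most $C_\theta t$.

The remaining datum $h_0=|v\bar\varphi|\chi_{\{|\bar\varphi|\le2\theta\}}$ satisfies $h_0\le C\theta$ and $\int_\Gamma h_0|\bar y|\le t^2$. Let $\varrho=(t^2/\theta)^{1/3}$. The ball $B_\varrho(x)$ contributes at most $C\theta\varrho$. For $j\ge0$, split the annulus $2^j\varrho\le|s-x|<2^{j+1}\varrho$ according to whether $|\bar y|\le2^{-j/2}\varrho$ or not. By (N2), it contributes at most

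$$\frac C{2^j\varrho}\Big(\theta\,2^{j/2}\varrho^2+\frac{2^{j/2}t^2}\varrho\Big)=2C\,2^{-j/2}\theta\varrho .$$

Summation gives $\zeta_v(x)\le C\theta^{2/3}t^{2/3}+C_\theta t$. With (4.6), the integral in (4.7) is at most $C\theta^{2/3}t^2+o(\Theta^*)$, where $C$ is independent of $\theta$. As $\theta$ is arbitrary, (4.7) follows. □

We first recover the main theorem of [5].

**COROLLARY 4.3.** *If (1.3) holds with $\delta,\vartheta>0$, then (1.4) holds, and $J(\bar u+v)\ge J(\bar u)+\kappa(\|z_v\|^2+\|vz_v\|_1)$ for some $\kappa>0$ and small $v$.*

*Proof.* Take $\tau$ so large that $\Gamma_\tau=\Gamma$. For $v\in V\cap C^\vartheta$, the inequality in (b) follows from (1.3). For $v\in V\setminus C^\vartheta$, we have $\ell(v)>\vartheta\|v\|_2$, while all other terms in (b) are $O(\|v\|_2^2)$. So (b) holds, and hence (a).

By (2.8) and (2.3), $\|\eta_v-z_v\|+\|\eta_v-z_v\|_{q'}\le C\Theta_\tau(v,\eta_v)$. This gives $\Theta_\tau(v,z_v)\le C\Theta_\tau(v,\eta_v)$. □

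Under a mild condition on the state, the first-order term can be removed from the growth, and (1.4) itself is characterized.

**COROLLARY 4.4.** *Assume (N1) and $|\{|\bar y|\le s\}|\le Ks$ for all $s>0$. Then (1.4) holds for some $\kappa>0$ if and only if there is $\delta>0$ with*

$$J'(\bar u)v+\tfrac12J''(\bar u)v^2\ge\delta\|z_v\|^2\qquad\text{for small }v. \tag{4.8}$$

*Both properties are equivalent to (a) and (b) with $\tau=0$. If $\bar y$ has no zero on $\Gamma$, the assumptions are satisfied, and $J''(\bar u)v^2$ may be replaced by $Q(z_v)$ in (4.8).*

*Proof.* Choose $s_0>0$ such that $|\bar\varphi|\ge s_0$ on $U'=\{|\bar y|<2s_0\}$, and let $U=\{|\bar y|\le s_0\}$. For $z\in\{z_v,\eta_v\}$, write $z=z^1+z^2$ by splitting the boundary datum $-v\bar y$ into its parts on $U'$ and on $\Gamma\setminus U'$. By (2.3) and (2.4),

$$\|z^1\|+\|z^1\|_{q'}\le C\ell(v),\qquad\|z^2\|_{C(U)}\le C\|z^2\|. \tag{4.9}$$

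Consequently,

$$\int_\Gamma|\bar\varphi v|\,|z-\chi_Uz^2|\le s_0^{-1}\|z\|_\infty\ell(v)+C\|v\|_q\ell(v)=o(\ell(v)). \tag{4.10}$$

For every $s>0$ we have $\|v\|_{L^1(U)}\le Cs+C\ell(v)/s$, so that $\|v\|_{L^1(U)}\le C\ell(v)^{1/2}$. Thus, for small $v$,

$$W(v,z)\le o(\ell(v))+C\ell(v)^{1/2}\|z\|\le\tfrac12\ell(v)+C\|z\|^2 .$$

It follows that $\ell(v)\le2L(v,z)+C\|z\|^2$. A bound $L\ge\delta\|z\|^2$ therefore implies $L\ge\delta'\Theta_0$, and the equivalences follow from Lemma 2.2 and Theorem 4.1.

If $\Sigma_y=\emptyset$, we can take $U=\emptyset$, and then $W=o(\ell(v))$. So (b) is equivalent to $\ell(v)+\frac12Q(z_v)\ge\delta\,\Theta_0(v,z_v)$ for some $\delta>0$. Here $\Theta_0(v,z_v)$ can be replaced by $\|z_v\|^2$, because $|Q(z)|\le C\|z\|^2$. □

**Example 4.5.** Let $\Omega$ be the unit disc, with polar angle $\theta$, and let $A=-\Delta$, $a=0$ and $g=\bar u$. Then $\bar y\equiv1$.

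(i) Take any $\phi\in C^\infty(\Gamma)$ and any $\bar u\in\mathbb K$ with $\bar u=\alpha$ on $\{\phi<0\}$ and $\bar u=\beta$ on $\{\phi>0\}$. Since $\bar u\phi$ is Lipschitz, there is $\bar\varphi\in H^2(\Omega)$ with $\bar\varphi=\phi$ and $\partial_\nu\bar\varphi=-\bar u\phi$ on $\Gamma$. For $y_d=1+\Delta\bar\varphi$, the control $\bar u$ is stationary and $Q(z)=\|z\|^2$. By Corollary 4.4, (b) holds with $\tau=0$, whatever the switching points and singular arcs are. In contrast, (1.3) fails if $\phi$ takes a negative value.

(ii) Let $\bar u\equiv1\in(\alpha,\beta)$, $y_d=1$ and $v=k^{-1/4}\cos k\theta$ with $k$ large. Then $T(v)=\frac12\|z_v\|^2=O(k^{-7/2})$. Testing the equation for $\eta_v$ with $1$ and with $\eta_v$ gives

$$\int_\Gamma\eta_v=-\int_\Gamma v\eta_v\ge c\|v\|_{H^{-1/2}(\Gamma)}^2\ge c'k^{-3/2}.$$

As $\eta_v$ is harmonic, $J(\bar u+v)-J(\bar u)=\frac12\|\eta_v\|^2\ge c''k^{-3}$. So even under (N1) the Taylor remainder need not be $O(\Theta_0(v,z_v))$.

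To close the section, we show that Theorem 4.1 is false for $\tau=0$ if (N1) and (N2) are both dropped. The example is planar; we do not know whether one exists for $n=3$.

**THEOREM 4.6.** *Let $\Omega$ be the unit disc, $A=-\Delta$, $a=0$, $\alpha=1$ and $\beta=3$. There are smooth $g$ and $y_d$ such that $\bar u\equiv1$ is stationary and $T(v)\ge\frac14\Theta_0(v,z_v)$ for all $v\in V$, but $\bar u$ is not a local minimizer in $L^2(\Gamma)$.*

*Proof.* Identify $\Gamma$ with $(-\pi,\pi]$. Let $Sh$ be the harmonic function with $\partial_\nu(Sh)+Sh=h$. On $\Gamma$ we have

$$Sh=k*h,\qquad k(\theta)=\frac1{2\pi}\sum_{m\in\mathbb Z}\frac{e^{im\theta}}{1+|m|}.$$

The kernel $k$ is even and smooth away from $0$, and $k(\theta)+\frac1\pi\log|\theta|$ is Lipschitz. The norm $\|Sh\|$ is equivalent to $\|h\|_{H^{-3/2}(\Gamma)}$. From $|e^{im\theta}-1|\le\min(2,|m\theta|)$ and Minkowski's inequality we get

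$$\|Sh\|\le C\int_\Gamma|\theta h(\theta)|\big(\log(10/|\theta|)\big)^{1/2}d\theta\qquad\text{if }\int_\Gamma h=0. \tag{4.11}$$

*Step 1. The data.* Choose $N_1<N_2<\dots$ inductively, with $N_1$ large and each $N_j$ sufficiently large in terms of $N_{j-1}$. Put $d_0=1$, $d_j=e^{-N_j}$ and $\lambda_j=e^{-1/d_j}$. In particular, we require $d_j^{1/2}<d_{j-1}^3/4$ and $\lambda_jd_j^{-4}\le\lambda_{j-1}$. Omitting the index $j$, let

$$I^\pm=\pm[d,d+3d^3],\qquad I=[d^3,4d^3],$$

and let $\hat I^\pm$, $\hat I$ be the middle thirds of these intervals.

On each of the three intervals, let $\bar y$ be a rescaled copy of a fixed smooth bump that is constant on the middle third. The heights are $\mp\lambda d^{-4}$ on $\hat I^\pm$ and $-\lambda N^2/100$ on $\hat I$. On $\hat I$, let $\bar\varphi\ge0$ be such a bump with integral $\lambda N^{-1/2}$. Do this for every $j$, and let both functions vanish elsewhere on $\Gamma$.

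Since $\lambda_j$ decays faster than every power of $d_j$, both functions are smooth. Extend $\bar y$ harmonically, and extend $\bar\varphi$ smoothly with $\partial_\nu\bar\varphi=-\bar\varphi$. Put $g=\partial_\nu\bar y+\bar y$ and $y_d=\bar y+\Delta\bar\varphi$. As $\bar y\bar\varphi\le0$ on $\Gamma$, the control $\bar u\equiv1$ is stationary.

*Step 2. The Taylor polynomial.* Let $v\in V$, $h=-v\bar y$ and $z=z_v=Sh$. Fix $j$ and $\theta\in I$. Let $\chi$ be a smooth cutoff that equals $1$ for $|s|\le d_{j-1}^3/2$ and $0$ for $|s|\ge d_{j-1}^3$. The function

$$\psi=(1-\chi)\,k(\theta-\cdot)+\chi\,k(d)$$

is smooth. Estimating its $H^{3/2}$-norm gives $|\int_\Gamma h\psi|\le C_jN\|z\|$, where $C_j$ depends only on $d_{j-1}$. Moreover,

$$k(\theta-s)=k(d)+O(d^2)\qquad\text{for }\theta\in I,\ s\in I^\pm. \tag{4.12}$$

Outside $I^\pm$, the function $\chi h$ is supported in $[-4d^3,4d^3]$ and bounded by $\lambda N^2$. Therefore

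$$\Big|z(\theta)-\int_\Gamma h\psi\Big|\le C\lambda d+C\lambda N^3d^3\le\lambda .$$

On $\hat I$ we have $|\bar y|=\lambda N^2/100\ge4\lambda$, and Young's inequality gives

$$|z|\le C_jN\|z\|+\tfrac14|\bar y|\le\tfrac12|\bar y|+100\,C_j^2\lambda^{-1}\|z\|^2 .$$

Hence $W(v,z)\le\frac12\ell(v)+200\sum_jC_j^2N_j^{-1/2}\|z\|^2$. If the $N_j$ grow fast enough, the last coefficient is at most $\frac14$. Then $T(v)\ge\frac14\Theta_0(v,z_v)$.

*Step 3. The cost functional.* Fix $j$ and let $F=[2d,d^{1/2}]$, where $\bar y=\bar\varphi=0$. Put $\eta=Sh$ with $h=h_1+h_2+h_3$ and

$$h_1=\lambda d^{-4}(\chi_{\hat I^+}-\chi_{\hat I^-}),\qquad h_2=c\,\chi_{\hat I^+}-\frac\lambda\theta\chi_F,\qquad h_3=-\frac{\lambda N^2}{100}\chi_{\hat I}.$$

Here $c\in(0,\lambda Nd^{-3})$ is determined by $\int_\Gamma h_2=0$. The logarithmic form of $k$ gives

$$\|Sh_1\|_\infty\le C\lambda N/d,\qquad\|Sh_2\|_\infty\le C\lambda N^2,\qquad\|Sh_3\|_\infty\le\lambda .$$

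On $F$ we have $Sh_1\ge\frac{2\lambda}{\pi\theta}-C\lambda$, since $\log\frac{\theta+s}{\theta-s}\ge\frac{2s}\theta$ for $0<s<\theta$. As $1/\theta\ge e^{N/2}$ there, $\eta\ge\lambda/(2\theta)$ on $F$.

On $\hat I$, (4.12) gives $Sh_1=O(\lambda d)$ and

$$Sh_2=\frac\lambda\pi\int_F\frac{\log(s/d)}s\,ds+O(\lambda N)=\frac{\lambda N^2}{8\pi}+O(\lambda N).$$

So $\bar y+\eta\ge\lambda N^2/100$ on $\hat I$. On $\hat I^\pm$, the quotient $-h/(\bar y+\eta)$ tends to $1$ uniformly as $j\to\infty$.

Define $v=-h/(\bar y+\eta)$ where $h\ne0$, and $v=0$ elsewhere. By these bounds, $0\le v\le2$ for large $j$. Thus $v\in V$, $\eta_v=\eta$ and $\|v\|_1\le Cd^{1/2}\to0$.

Applying (4.11) to $h_1+h_2$ and (2.3) to $h_3$, we find $\|\eta\|^2\le C\lambda^2N$. By Lemma 2.2,

$$J(\bar u+v)-J(\bar u)=\int_\Gamma\bar\varphi h+\frac12\|\eta\|^2\le-\frac{\lambda^2N^{3/2}}{100}+C\lambda^2N,$$

which is negative for large $j$. □

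## 5. Bang-bang controls

Quadratic growth in $L^1(\Gamma)$, the notion used in [6], can be characterized without any hypothesis on the zero sets.

**THEOREM 5.1.** *Let $\bar u$ be stationary. There is $\kappa>0$ with*

$$J(\bar u+v)\ge J(\bar u)+\kappa\|v\|_1^2\qquad\text{for small }v \tag{5.1}$$

*if and only if there is $\delta>0$ with $T(v)\ge\delta\|v\|_1^2$ for small $v$.*

*Proof.* Let $m=\|v\|_1$. We claim that

$$\int_\Gamma|v\eta_v|\zeta_v\le Cm\,\ell(v)+o(m^2). \tag{5.2}$$

For $n=2$ this follows from $\|\eta_v\|_\infty+\|\zeta_v\|_\infty\le Cm^{3/4}$.

For $n=3$ and $r\in\{0,\mu\}$, splitting the integral at $|x-s|=m^{1/2}$ shows that $\int_\Gamma|v(s)||x-s|^{r-1}ds\le Cm^{(1+r)/2}$. By (2.5) and the Hölder continuity of $\bar y$ and $\bar\varphi$,

$$|\eta_v|\le Cm^{1/2}(|\bar y|+m^{\mu/2}),\qquad\zeta_v\le Cm^{1/2}(|\bar\varphi|+m^{\mu/2})\qquad\text{on }\Gamma.$$

This proves (5.2).

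By (2.8), $e=\eta_v-z_v$ solves (2.1) with $|f|\le C\eta_v^2$ and $h=-v\eta_v$. So $\|e\|=o(m)$ by (2.3) and (2.7). Lemma 2.3 and (5.2) give $\int_\Gamma|\bar\varphi ve|\le Cm\,\ell(v)+o(m^2)$. Since $\ell(v)=T(v)+o(m)$, Lemma 2.2 yields

$$|J(\bar u+v)-J(\bar u)-T(v)|\le Cm|T(v)|+o(m^2).$$

Both implications follow. □

We now make the condition explicit under the following regularity assumption.

**(R)** $\Gamma$ is $C^1$ and (N1) holds. The trace of $\bar y$ is $C^1$ near $\Sigma_y$ and that of $\bar\varphi$ is $C^1$ near $\Sigma_\varphi$. The tangential gradients satisfy $\nabla_\Gamma\bar y\ne0$ on $\Sigma_y$ and $\nabla_\Gamma\bar\varphi\ne0$ on $\Sigma_\varphi$.

Integrals over $\Sigma=\Sigma_y\cup\Sigma_\varphi$ are taken with respect to $\mathcal H^{n-2}$, and $w\in L^2(\Sigma)$ is identified with the measure $w\,\mathcal H^{n-2}|_\Sigma$. Define $z^w\in L^2(\Omega)$ by

$$\int_\Omega z^wf=-\int_{\Sigma_\varphi}\bar y\,w\,p_f\qquad\forall f\in L^2(\Omega),$$

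where $p_f$ solves (2.6) with $f$ in place of $\bar y-y_d$. By (2.2), the map $f\mapsto p_f$ is compact into $C(\Gamma)$. Hence $z_{v_k}\to z^w$ in $L^2(\Omega)$ whenever bounded functions $v_k$ converge weakly\* to $w$ as measures.

Let $U$ and $U'$ be as in the proof of Corollary 4.4. Approximating $w|_{\Sigma_\varphi}$ by functions that vanish on $U'$, and applying (2.4) to differences, we see that $z^w$ has a continuous trace on $U$. It satisfies $\|z^w\|_{C(U)}\le C\|z^w\|\le C\|w\|_{L^2(\Sigma_\varphi)}$.

**THEOREM 5.2.** *Let $\bar u$ be stationary, assume (R), and put $b=\beta-\alpha$. Then each of the growth properties (1.4), (1.5), (5.1) holds if and only if, for all $w\in L^2(\Sigma_\varphi)\setminus\{0\}$,*

$$\frac1b\int_{\Sigma_\varphi}|\bar y|\,|\nabla_\Gamma\bar\varphi|\,w^2+Q(z^w)-b\int_{\Sigma_y}\frac{|\bar\varphi|}{|\nabla_\Gamma\bar y|}\,(z^w)^2>0. \tag{5.3}$$

The first integral is a curvature term of the kind found by Christof and G. Wachsmuth [8], and the limit argument below follows their scheme. The last integral is all that remains of the bilinear term. For $n=2$, (5.3) says that a finite matrix is positive definite.

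*Proof.* By (R), $|\{|\bar y\bar\varphi|\le s\}|\le Cs$, and so $\|v\|_1^2\le C\ell(v)$ on $V$. In view of (2.7) and Corollary 4.4, each of the three growth properties is equivalent to

$$\exists\,\delta>0:\qquad T(v)\ge\delta\,\ell(v)\quad\text{for small }v. \tag{5.4}$$

Put $\omega=|\bar y||\nabla_\Gamma\bar\varphi|$ on $\Sigma_\varphi$ and $\omega=|\bar\varphi||\nabla_\Gamma\bar y|$ on $\Sigma_y$. On $L^2(\Sigma)$ define the continuous forms

$$\mathcal R(w)=Q(z^w)-2\int_{\Sigma_y}\bar\varphi wz^w,\qquad\mathcal Q(w)=\frac1b\int_\Sigma\omega w^2+\mathcal R(w).$$

The function $z^w$ depends only on $w|_{\Sigma_\varphi}$. Completing the square on $\Sigma_y$, we see that (5.3) holds if and only if $\mathcal Q(w)>0$ for all $w\in L^2(\Sigma)\setminus\{0\}$.

We need two facts. First, for $\xi\in C(\Gamma)$ and $t>0$, let $v^t$ equal $b$ on $\{0<-\bar y\bar\varphi<t\xi\}$, $-b$ on $\{t\xi<-\bar y\bar\varphi<0\}$, and $0$ elsewhere. It minimizes $\ell(v)-t\int_\Gamma\xi v$ over $V$. Near $\Sigma$, one factor of $\bar y\bar\varphi$ can be used as a coordinate, and the other is continuous and nonzero. Integrating in that coordinate gives, as $t\to0$,

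$$\frac{v^t}t\overset*\rightharpoonup\frac{b\xi}\omega,\qquad\frac{\ell(v^t)}{t^2}\to\frac b2\int_\Sigma\frac{\xi^2}\omega . \tag{5.5}$$

Second, suppose that $v_k\in V$, $t_k\to0$, $\ell(v_k)\le Ct_k^2$ and $v_k/t_k\overset*\rightharpoonup w\in L^2(\Sigma)$. Then

$$J''(\bar u)v_k^2/t_k^2\to\mathcal R(w). \tag{5.6}$$

Indeed, $z_{v_k}/t_k\to z^w$ in $L^2(\Omega)$. By (4.9), and by (2.4) applied to differences, the parts $z^2$ of $z_{v_k}$, divided by $t_k$, converge to $z^w$ uniformly on $U$. Also $v_k/t_k\to0$ in $L^1$ outside every neighborhood of $\Sigma$. Thus (4.10) gives $t_k^{-2}\int_\Gamma\bar\varphi v_kz_{v_k}\to\int_{\Sigma_y}\bar\varphi wz^w$, and (5.6) follows.

Assume (5.4). Inserting $v^t$ and letting $t\to0$, we get $\mathcal Q(w)\ge\frac\delta b\int_\Sigma\omega w^2$ for $w=b\xi/\omega$. By density this holds on $L^2(\Sigma)$, which proves (5.3).

Conversely, assume (5.3) and suppose that (5.4) fails. Then there are nonzero $v_k\to0$ in $V$ with $T(v_k)<t_k^2/k$, where $t_k^2=\ell(v_k)>0$. A subsequence of $v_k/t_k$ converges weakly\* to a measure $\nu$. The minimality of $v^{t_k}$ and (5.5) imply

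$$\langle\nu,\xi\rangle\le1+\frac b2\int_\Sigma\frac{\xi^2}\omega\qquad\forall\xi\in C(\Gamma).$$

Scaling $\xi$ and using the Riesz theorem, we find $\nu=w\in L^2(\Sigma)$ with $\frac1b\int_\Sigma\omega w^2\le2$. By (5.6),

$$0\ge\lim_{k\to\infty}2T(v_k)/t_k^2=2+\mathcal R(w)\ge\mathcal Q(w).$$

Hence $w=0$, and the same line gives the contradiction $0\ge2$. □

## 6. Convergence rates for $\gamma\searrow0$

The first-order term in (a) leads directly to rates for the controls. For additive controls, results of this kind are proved in [14, 16].

**THEOREM 6.1.** *Under the hypotheses of Theorem 4.1, let (b) hold. Assume that there are $K,\sigma>0$ with*

$$|\{|\bar y\bar\varphi|\le s\}|\le Ks^\sigma\qquad\forall s>0. \tag{6.1}$$

*Let $\rho>0$ be sufficiently small, and let $u_\gamma$ minimize $J_\gamma$ over $\{u\in\mathbb K:\|u-\bar u\|_2\le\rho\}$. Then*

$$\|u_\gamma-\bar u\|_1\le C\gamma^\sigma,\qquad\|u_\gamma-\bar u\|_2\le C\gamma^{\sigma/2},\qquad\|y_{u_\gamma}-\bar y\|\le C\gamma^{(1+\sigma)/2}.$$

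*In particular, $u_\gamma$ is a local solution of $(\mathrm P_\gamma)$ for small $\gamma>0$.*

*Proof.* The minimizers exist by weak compactness, as in [5, Theorem 6.2]. Let $v=u_\gamma-\bar u$. From (a) and $J_\gamma(u_\gamma)\le J_\gamma(\bar u)$ we get

$$\kappa\big(\ell(v)+\|\eta_v\|^2\big)\le\frac\gamma2\big(\|\bar u\|_2^2-\|u_\gamma\|_2^2\big)\le\beta\gamma\|v\|_1 .$$

By (6.1), $\|v\|_1\le(\beta-\alpha)Ks^\sigma+\ell(v)/s$ for every $s>0$. The choice $s=2\beta\gamma/\kappa$ gives $\ell(v)+\|\eta_v\|^2\le C\gamma^{1+\sigma}$, and then $\|v\|_1\le C\gamma^\sigma$. Finally, $\|v\|_2^2\le(\beta-\alpha)\|v\|_1$. □

## 7. Extension to distributed controls

Consider now controls $\alpha\le u\le\beta$ in $\Omega$ and the equation

$$Ay+a(x,y)+uy=0\ \text{ in }\Omega,\qquad\partial_{\nu_A}y=g\ \text{ on }\Gamma .$$

In $\ell$, $L$, $W$ and $\Theta_\tau$, replace the integrals over $\Gamma$ by integrals over $\Omega$, and replace $\Gamma_\tau$ by $\{x\in\Omega:|\bar y|+|\bar\varphi|<\tau\}$. Problem (2.1) becomes $Az+(c+u)z=f+h$ with $\partial_{\nu_A}z=0$, and the equations for $\bar\varphi$ and $\zeta_v$ change accordingly.

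The comparison principle, (2.2) and (2.3) hold with $\|\cdot\|_q$ and $\|\cdot\|_{q'}$ both replaced by the norm of $L^2(\Omega)$, and $\|\cdot\|_1$ by that of $L^1(\Omega)$. These are the only parts of Lemma 2.1 used in Lemmas 2.2 and 2.3, in Steps 1–3 of the proof of Theorem 4.1, and in Case I of Lemma 4.2. Hence (a) and (b) are equivalent for the distributed problem at every stationary control and for every $\tau>0$. They are also equivalent for $\tau=0$ if $\bar y$ and $\bar\varphi$ have no common zero in $\bar\Omega$.
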